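# A SHORT PROOF OF THE LYAPUNOV CRITERION FOR CAUCHY GAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Sontag estimates the Cauchy gain and the incremental limit gain of a state-space system that admits a Lyapunov-like "decrease function" for each compact set of input values. A short, self-contained proof of the full theorem is given. It rests on differentiating the product of time with a truncated decrease function. The small-gain test for delayed scalar cascades, which motivated the theorem, is recovered as an illustration.

## 1 Introduction

In this note, we give a simpler proof of Theorem 1 of Sontag's paper [5]. That theorem is the tool by which the small-gain principle of [5] is applied to differential equations. The principle rules out oscillations in feedback loops whose steady states are not known in advance, such as the inhibitory signaling cascades studied by Kholodenko [3].

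The theorem assumes that, for each compact set $U$ of input values, there is a proper function $V_U\ge 0$ that decreases strictly, outside its zero set, under inputs in $U$. The main task is to show that the state $\xi(t)$ approaches this zero set when the input only *approaches* $U$. Our argument is as follows. If the state fails to do so, then for some $a>0$ the function
$$t\cdot\max\{V_U(\xi(t))-a,\,0\}$$
is unbounded. Its derivative is therefore positive at arbitrarily late times, and a limit point of the states and inputs at those times violates the decrease condition.

### 1.1 Cauchy Gains

The definitions are those of [5]. Distances in metric spaces are written $|a-b|$, and $|A|$ is the diameter of a set $A$. A *signal* is a function $\omega$ from $\mathbb R_{\ge0}$ into a metric space. It is *precompact* if its values lie in a compact set. We write $\omega\to A$ if $\operatorname{dist}(\omega(t),A)\to0$, and $\omega^\infty$ for the limit of $\omega$ when there is one. The *asymptotic amplitude* of $\omega$ is
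$$\|\omega\|_{\rm aa}:=\limsup_{s,t\to\infty}|\omega(t)-\omega(s)|.$$

Fix complete metric spaces $\mathcal U$ and $\mathcal Y$. A *behavior* $\mathcal R$ is a set of pairs $(\omega,\eta)$ of signals, with values in $\mathcal U$ and $\mathcal Y$ respectively. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$.

**Definition 1.1** Let $U_0\subseteq\mathcal U$ and $\gamma\in\mathcal K_\infty$. The behavior $\mathcal R$ has

- *Cauchy gain $\gamma$ on $U_0$* if $\|\eta\|_{\rm aa}\le\gamma(\|\omega\|_{\rm aa})$ for all $(\omega,\eta)\in\mathcal R$ with $\omega\to U_0$;
- *incremental limit gain $\gamma$ on $U_0$* if $\limsup_{t\to\infty}|\eta_1(t)-\eta_2(t)|\le\gamma(|\omega_1^\infty-\omega_2^\infty|)$ for all $(\omega_1,\eta_1),(\omega_2,\eta_2)\in\mathcal R$ whose inputs converge to points of $U_0$.

The words "on $U_0$" are dropped when $U_0=\mathcal U$. □

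Section 2 records two facts about limit sets. Section 3 states and proves the theorem, and Section 4 applies it to cascades.

The only earlier proof of the theorem known to us is that of [5], which also appears in the preliminary report [4]. We keep its plan of using one decrease function for boundedness and another for convergence, and its choice of the sets $U$ that produce the gains. Remark 3.2 lists what is no longer needed. Related results have different hypotheses: [6] treats inputs converging to a point at which the system has an asymptotically stable equilibrium, and [1, Remark 5.9] obtains Cauchy gains for monotone systems with a static characteristic.

Two classical ideas lie behind our argument. Truncation at a level is familiar from Stampacchia's approach to maximum principles. Passing to the limit along times at which a derivative is almost nonnegative is the idea of the fluctuation lemma of Hirsch, Hanisch and Gabriel [2]. Here the factor $t$ supplies such times directly, even for measurable inputs. No result from the references is used in the proof.

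## 2 Omega-Limit Sets

For a precompact signal $\omega$, let $\Omega[\omega]$ be the set of limits of convergent sequences $\omega(t_k)$ with $t_k\to\infty$. It equals $\bigcap_T\overline{\omega([T,\infty))}$, so it is nonempty and compact. For every closed set $A$,
$$\omega\to A\iff\Omega[\omega]\subseteq A.\tag{1}$$
The forward implication holds by continuity of the distance to $A$. Conversely, if $\operatorname{dist}(\omega(t_k),A)\ge\varepsilon>0$ with $t_k\to\infty$, a convergent subsequence gives a point of $\Omega[\omega]\setminus A$. Also,
$$|\Omega[\omega]|\le\|\omega\|_{\rm aa},\tag{2}$$
because the distance between two points of $\Omega[\omega]$ has the form $\lim|\omega(t_k)-\omega(s_k)|$ with $s_k,t_k\to\infty$.

## 3 Systems of Differential Equations

Consider a system
$$\dot x=f(x,u),\qquad y=h(x)\tag{3}$$
under the standing assumptions of [5]. The state space $\mathcal X$ is any subset of an open set $\mathcal X_0\subseteq\mathbb R^n$. The maps $f:\mathcal X_0\times\mathcal U\to\mathbb R^n$ and $h:\mathcal X\to\mathcal Y$ are continuous, and $f$ is locally Lipschitz in $x$, uniformly on compact sets. An *input* is a measurable precompact signal $\omega$ in $\mathcal U$. For each input, every solution $\xi$ of $\dot\xi=f(\xi,\omega)$ starting in $\mathcal X$ is assumed to exist and stay in $\mathcal X$ for all $t\ge0$. Such a solution is locally Lipschitz, since $f$ is bounded on compact sets. The pairs $(\omega,h\circ\xi)$ form the *behavior of* (3).

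Let $U\subseteq\mathcal U$ be nonempty, as all sets $U$ below will be. A continuous function $V:\mathcal X\to\mathbb R_{\ge0}$, with zero set $Z_V$, is a *$U$-decrease function* if

- its sublevel sets $\{V\le b\}$ are compact;
- near each point of $\mathcal X\setminus Z_V$ it is the restriction of a $\mathcal C^1$ function, and
$$\dot V(x,u):=\nabla V(x)\cdot f(x,u)<0\qquad\text{for all }x\in\mathcal X\setminus Z_V,\ u\in U.\tag{4}$$

The number $\dot V(x,u)$ does not depend on the local extension, being the right derivative of $V$ along the solution from $x$ with constant input $u$. Thus $\dot V$ is a continuous function on $(\mathcal X\setminus Z_V)\times\mathcal U$.

Truncation lets us apply the chain rule although $V$ is only continuous at points of $Z_V$.

**Lemma 3.1** Let $V$ be a decrease function, $\xi$ a solution with input $\omega$, and $a>0$. Then $w(t):=\max\{V(\xi(t))-a,0\}$ is locally Lipschitz, and for almost every $t$,
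$$\dot w(t)=\begin{cases}\dot V(\xi(t),\omega(t))&\text{if }w(t)>0,\\[2pt] 0&\text{if }w(t)=0.\end{cases}\tag{5}$$

*Proof.* Near a time at which $\xi\in Z_V$, the function $w$ vanishes identically. Near any other time, $V\circ\xi$ is a $\mathcal C^1$ function of a Lipschitz one. So $w$ is locally Lipschitz, and hence differentiable almost everywhere. The first case of (5) is the chain rule, and the second holds because a zero of $w$ is a minimum. ∎

The following is Theorem 1 of [5], except that $U_0$, which is compact there, may be any closed set.

**Theorem 1** *Let $\mathcal R$ be the behavior of (3), and assume that a $U$-decrease function $V_U$ is given for every compact $U\subseteq\mathcal U$.*

1. *If $U$ is compact, $(\omega,\eta)\in\mathcal R$ and $\omega\to U$, then $\eta\to h(Z_{V_U})$.*

2. *Let $U_0\subseteq\mathcal U$ be closed and $\gamma\in\mathcal K_\infty$. If*
$$|h(Z_{V_U})|\le\gamma(|U|)\tag{6}$$
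*for all compact $U\subseteq U_0$, then $\gamma$ is both a Cauchy gain and an incremental limit gain for $\mathcal R$ on $U_0$.*

3. *If $\gamma\in\mathcal K_\infty$ satisfies (6) for all compact $U\subseteq\mathcal U$, then $\gamma$ is both a Cauchy gain and an incremental limit gain for $\mathcal R$.*

*Proof.* Let $\xi$ be a solution with input $\omega$ and output $\eta$, and let $K$ be a compact set containing the values of $\omega$. For $V=V_K$ and $a=1$, (4) and (5) give $\dot w\le0$ almost everywhere. So $\xi$ stays in the compact set $C:=\{V_K\le1+w(0)\}$.

Now let $\omega\to U$ and $V=V_U$. Suppose that $V(z)>0$ for some $z\in\Omega[\xi]$, and form $w$ with this $V$ and $a=V(z)/2$. Then $w$ is bounded and does not tend to zero. The locally Lipschitz function $t\,w(t)$ is therefore unbounded above, so its derivative cannot be nonpositive almost everywhere on a half-line. Hence there are times $t_k\to\infty$ at which (5) holds and
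$$w(t_k)+t_k\dot w(t_k)>0.$$
This excludes the second case of (5), and so
$$V(\xi(t_k))>a,\qquad \dot V(\xi(t_k),\omega(t_k))>-\frac{w(t_k)}{t_k}\longrightarrow0.$$
A limit point $(x,u)\in C\times K$ of the sequence $(\xi(t_k),\omega(t_k))$ then has $u\in U$, $V(x)\ge a$ and $\dot V(x,u)\ge0$, contrary to (4). Thus $\Omega[\xi]\subseteq Z_V$. Since $C$ is compact and $h$ is continuous, $\eta$ is precompact and $\Omega[\eta]=h(\Omega[\xi])$ lies in the compact set $h(Z_V)$. Part 1 follows by (1).

For part 2, take two pairs $(\omega_i,\eta_i)\in\mathcal R$ whose inputs approach the same compact set $U\subseteq U_0$. Both outputs approach $h(Z_{V_U})$, so the triangle inequality and (6) give
$$\limsup_{s,t\to\infty}|\eta_1(t)-\eta_2(s)|\le\gamma(|U|).\tag{7}$$
For inputs converging to points of $U_0$, the choice $U=\{\omega_1^\infty,\omega_2^\infty\}$ gives the incremental limit gain. For a single pair with $\omega\to U_0$, taken twice, the choice $U=\Omega[\omega]$ is allowed by (1) and gives the Cauchy gain by (2). Part 3 is the case $U_0=\mathcal U$. ∎

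**Remark 3.2** In [5], convergence comes from Lemma 4.2 of that paper. Its proof distinguishes two kinds of input, and finds a neighborhood of $U$ and a uniform rate of decrease on it. It then introduces the first time of entry into $\{V\le a\}$, proves by a last-crossing argument that the trajectory cannot leave again, and shows that the entry time is finite. The proof above needs no such neighborhood, rate or crossing times, and never shows that a sublevel set of $V_U$ traps the trajectory.

The gains are obtained in [5] from a criterion for set-valued maps (Lemma 3.1 there), which relies on equality in (2), and part 3 takes a further reduction to compact sets. The single estimate (7) replaces these steps. □

**Remark 3.3** The preliminary use of $V_K$ cannot be omitted, for the well-known reason that vanishing inputs may produce unbounded states (see [6]). For $\dot x=-x/(1+x^2)+u$ on $\mathbb R$, the function $x^2$ is a $\{0\}$-decrease function. Yet $\xi(t)=\sqrt{1+t}$ is a solution for the input $\dot\xi+\xi/(1+\xi^2)$, which tends to zero. □

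**Remark 3.4** We have treated inputs as functions. If limits and amplitudes are instead understood up to null sets, as in [5, Remark 4.1], it suffices to apply the theorem to a suitable representative. The essential ranges $E_j$ of $\omega$ on $[j,\infty)$, $j=0,1,\dots$, are nested nonempty compact sets. On the null set where $\omega(t)\notin E_{\lfloor t\rfloor}$, replace $\omega(t)$ by a point of $\bigcap_jE_j$. The solutions do not change, and the closure of $\omega([j,\infty))$ is now $E_j$, so the two interpretations agree. □

## 4 A Class of Examples

We finish by deriving the convergence test of [5, Section 5] directly from Theorem 1. The decrease functions and the small-gain reasoning are taken from that paper.

For $i=1,\dots,n$, let $\dot x_i=f_i(x_i,u_i)$ be a scalar system of the form (3), with output $x_i$. Its state space $\mathcal X_i$ is a compact interval, its input space $\mathcal U_i$ is a closed interval, and $\mathcal X_i\subseteq\mathcal U_{i+1}$ for $i<n$. Assume that there are continuous maps $p_i:\mathcal U_i\to\mathcal X_i$ such that
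$$(x-p_i(u))\,f_i(x,u)<0\qquad\text{whenever }x\ne p_i(u).\tag{8}$$
Given $\psi:\mathcal X_n\to\mathcal U_1$ and delays $\tau_i\ge0$, close the loop by setting
$$u_1(t)=\psi(x_n(t-\tau_n)),\qquad u_{i+1}(t)=x_i(t-\tau_i)\quad(i<n).\tag{9}$$
Define closed intervals by $U_1:=\mathcal U_1$ and $U_{i+1}:=\overline{p_i(U_i)}$.

**Corollary 4.1** Suppose that $\psi$ has Lipschitz constant $\lambda_0$, that each $p_i$ has Lipschitz constant $\lambda_i>0$ on $U_i$, and that $\lambda_0\lambda_1\cdots\lambda_n<1$. Then all closed-loop solutions with continuous initial data in $\prod_i\mathcal X_i$ converge to the same point.

*Proof.* For compact $U\subseteq\mathcal U_i$, let $J$ be the smallest interval containing $p_i(U)$. By (8), the distance to $J$ is a $U$-decrease function. If $U\subseteq U_i$, then $J\subseteq U_{i+1}$ and $|J|\le\lambda_i|U|$. By Theorem 1, stage $i$ has both gains $r\mapsto\lambda_ir$ on $U_i$. Part 1 of the theorem, with $U=\Omega[u_i]$, also shows that $u_i\to U_i$ implies $x_i\to U_{i+1}$. By induction, $u_i\to U_i$ for every $i$ along any closed-loop solution.

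Delays do not change amplitudes, so the finite numbers $A_i:=\|x_i\|_{\rm aa}$ satisfy
$$A_1\le\lambda_1\lambda_0A_n,\qquad A_i\le\lambda_iA_{i-1}\quad(i>1).$$
Hence they all vanish, and the solution converges. By the incremental limit gains, the distances between the corresponding limits of two solutions satisfy the same inequalities, so they vanish too. ∎

### 4.1 MAPK Cascades

In the kinase model of [5, Section 5.1], one has $n=3$, $\mathcal X_i=[0,1]$, and $f_i(x,u)=-\alpha_i(x)+u\beta_i(x)$, where
$$\alpha_i(x)=\frac{b_ix}{c_i+x},\qquad\beta_i(x)=\frac{d_i(1-x)}{e_i+1-x}$$
and all parameters are positive. The quotient $\alpha_i/\beta_i$ is an increasing homeomorphism of $[0,1)$ onto $\mathbb R_{\ge0}$, and its inverse $p_i$ satisfies (8). The inhibitory feedback $\psi(x)=\mu/(1+kx)$, with $\mu>0$ and $k\ge0$, has Lipschitz constant $k\mu$. Take $\mathcal U_1=[\bar u,\infty)$ with $0<\bar u\le\mu/(1+k)$, and $\mathcal U_2=\mathcal U_3=\mathbb R_{\ge0}$. Corollary 4.1 then gives convergence to a common limit, for any delays, under the condition found in [5]:
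$$k\mu\,\lambda_1\lambda_2\lambda_3<1.$$

## References

[1] Angeli, D., and E.D. Sontag, "Monotone systems with inputs and outputs," arXiv:q-bio/0309001, 2003.

[2] Hirsch, W.M., H. Hanisch, and J.-P. Gabriel, "Differential equation models of some parasitic infections: methods for the study of asymptotic behavior," *Comm. Pure Appl. Math.* **38**(1985): 733–753.

[3] Kholodenko, B.N., "Negative feedback and ultrasensitivity can bring about oscillations in the mitogen-activated protein kinase cascades," *Eur. J. Biochem.* **267**(2000): 1583–1588.

[4] Sontag, E.D., "Asymptotic Cauchy gains: definitions and small-gain principle," arXiv:math/0112021, 2001.

[5] Sontag, E.D., "Asymptotic amplitudes and Cauchy gains: a small-gain principle and an application to inhibitory biological feedback," arXiv:math/0112232, 2001. Journal version: *Systems & Control Letters* **47**(2002): 167–179. All numbering and comparisons here refer to the arXiv text.

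[6] Sontag, E.D., "A remark on the converging-input converging-state property," arXiv:math/0205016, 2002.
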